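\documentclass[10pt,letterpaper,conference]{IEEEtran}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\JS}{JS}
\DeclareMathOperator{\Co}{Co}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{On the Capacity Loss from Coarse Input Distributions for the Discrete Multiple-Access Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Finding optimal input distributions for a discrete memoryless multiple-access channel (MAC) is a nonconvex problem. We ask how much is lost, in the worst case, if all input probabilities must be multiples of $2^{-b}$. Time sharing and a channel-dependent choice of distributions are allowed, and there are no input costs. For $K$ users with $n_1,\ldots,n_K$ input letters and $m$ output letters, the capacity region shrinks by the worst-case factor $\max\{1,(\log_2 d)/b\}+O(\log(2b)/b)$, where $d=\sum_k(\min\{n_k,m\}-1)$. The sum capacity obeys the same law with $d$ replaced by $D=\min\{m-1,\sum_k(n_k-1)\}$, up to a further term $O(\log\log(4D)/b)$. All implied constants are absolute. In particular, for binary inputs and binary output, equiprobable signaling with time sharing loses a worst-case factor $\log_2K+O(1)$ on the capacity region, but only a bounded factor on the sum capacity. These results are multiuser counterparts of the Majani--Rumsey theorem.
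\end{abstract}

\section{Introduction}
The capacity of a single-user discrete memoryless channel is the maximum of a concave function. If the input is binary, little is gained by locating this maximum: by the theorem of Majani and Rumsey \cite{majani} (see also \cite{shulman}), equiprobable signaling always achieves the fraction $(e\ln2)/2\approx0.942$ of capacity.

For the MAC, the inputs must be independent, and concavity is lost. B\"uhler and Wunder \cite{buehler} showed that the Karush-Kuhn-Tucker conditions fail to characterize the optimum even for two users and binary alphabets. They solved a 3-parameter family of such channels for one ordering of the weights, and named the MAC with any number of users and arbitrary finite alphabets as the general problem. It is now known that the convex relaxation of \cite{calvo} can be arbitrarily loose \cite{seshadri}, and that computing the capacity region to inverse-cubic precision is NP-hard \cite{leditzky}. For a general channel one can still search over a net of input distributions, with additive error bounds that come from continuity estimates \cite{leditzky},\,\cite{seshadri}.

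Grids of input distributions also arise in code design. The standard way to use a binary linear code with a nonuniform input is to map $b$ coded bits to one input letter \cite[Sec.~6.2]{gallager}, which makes every probability a multiple of $2^{-b}$. Computation and coding thus lead to the same question: how fine must the grid be, and how much can a true optimization of the input gain over it? We know of no earlier tight answer for more than one user.

{\bf Contributions.}
We answer this question in the worst case over channels, for every number of users and all finite alphabet sizes. Let $\Gamma_b$ be the largest factor by which the capacity region can exceed the region achieved by time sharing among grid inputs. Let $\Gamma_b^\Sigma$ be the corresponding factor for the sum capacity. Put
\begin{equation}\label{eq:dD}
\begin{split}
d&:=\sum_{k=1}^K\bigl(\min\{n_k,m\}-1\bigr),\\
D&:=\min\Bigl\{m-1,\ \sum_{k=1}^K(n_k-1)\Bigr\}.
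\end{split}
\end{equation}
Theorem~\ref{thm:region} shows that
\[
\frac{\log_2 d-\log_2e}{b}\le\Gamma_b\le\frac{\log_2(2^b+bd)+10}{b}.
\]
So, for fixed $\rho\in(0,1)$ and $d\to\infty$, $(\rho+o(1))\log_2d$ bits per user are necessary and sufficient to guarantee the fraction $\rho$ of the capacity region. Theorem~\ref{thm:sum} gives the same conclusion for the sum capacity with $D$ in place of $d$. Since $D<m$, the resolution needed for the sum capacity is bounded in terms of the output alphabet alone, however many users and input letters there are.

For $K$ users with binary inputs and binary output, $d=K$ and $D=1$. The Majani--Rumsey theorem then survives for the sum capacity, with a smaller guaranteed fraction. It fails for the capacity region, where $\Gamma_1=\log_2K+O(1)$. The channels that exhibit this loss are a $K$-user version of the 3-parameter channel of \cite{buehler}. We do not optimize the additive constants, and the bounds are of interest mainly when there are many users or many letters.

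{\bf Organization.}
Section~\ref{sec:problem} states the problem. Section~\ref{sec:general} analyzes a random rounding of the input, relates it to earlier work, and reduces the upper bounds to estimates of $\chi^2$-information. The capacity region is treated in Section~\ref{sec:region} and the sum capacity in Section~\ref{sec:sum}. Section~\ref{sec:conclusions} collects the conclusions.

\section{Problem formulation}\label{sec:problem}
An $(n_1,\ldots,n_K;m)$-MAC has input alphabets of sizes $n_k\ge2$, an output alphabet of size $m\ge2$, and transition probabilities $W(y|x)$, where $x=(x_1,\ldots,x_K)$. An \emph{input} is a tuple $p=(p_1,\ldots,p_K)$ of distributions, and the letters $X_k\sim p_k$ are independent. Let $\mathcal A(p)$ be the set of $R\in\mathbb R_+^K$ with
\[
\sum_{k\in B}R_k\le I(X_B;Y|X_{B^c})\quad\text{for all }B\subseteq\{1,\ldots,K\}.
\]
The capacity region is $\mathcal C=\Co\bigcup_p\mathcal A(p)$, where $\Co$ is the closed convex hull \cite{elgamal}.

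Let $b\ge1$ be an integer and $s:=2^b$. The \emph{grid} $\mathcal G_b$ consists of the inputs in which every $p_k(a)$ is a multiple of $1/s$, and
\[
\mathcal C_b:=\Co\bigcup_{p\in\mathcal G_b}\mathcal A(p).
\]
In $\mathcal G_1$, each user either holds one letter fixed or chooses between two letters with equal probability. Note that $\mathcal G_1\subseteq\mathcal G_b$. We write $S$ for the sum capacity $\max_pI(X;Y)$, and $S_b$ for the same maximum over $\mathcal G_b$.

{\bf Notation and conventions.}
Information is measured in nats, $u_+:=\max\{u,0\}$, and $X_{<k}:=(X_1,\ldots,X_{k-1})$. The output distribution is $Q$, and outputs with $Q(y)=0$ are omitted from sums involving $Q$. For a random variable $F\ge0$, let $\Ent F:=\E[F\ln F]-\E F\ln\E F$, so that $I(X;Y)=\sum_y\Ent W(y|X)$.

The Jensen--Shannon divergence $\JS(P,P')$ is the mutual information of the channel with rows $P,P'$ under equiprobable input. The binary entropy function satisfies $H(u)\le2\ln2\sqrt{u(1-u)}$ \cite{lin}. Applying this to the posterior at each output gives
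\begin{equation}\label{eq:js}
\JS(P,P')\ge\frac{\ln2}{2}\sum_y\Bigl(\sqrt{P(y)}-\sqrt{P'(y)}\Bigr)^2.
\end{equation}

{\bf Optimization problem.}
Given weights $w\in\mathbb R_+^K$, label the users so that $w_1\le\cdots\le w_K$. Since $\mathcal A(p)$ is a polymatroid \cite{tse}, the maximum of $w^TR$ over $\mathcal A(p)$ is
\begin{equation}\label{eq:psi}
\Psi(p):=\sum_{k=1}^Kw_k\,I(X_k;Y|X_{<k}).
\end{equation}
Let $\Psi^*$ be the maximum of $\Psi$, and $\Psi_b$ its maximum over $\mathcal G_b$. The regions $\mathcal C$ and $\mathcal C_b$ are convex, compact and closed under decreasing rates. Hence $\mathcal C\subseteq\gamma\,\mathcal C_b$ if and only if $\Psi^*\le\gamma\Psi_b$ for all $w$.

For fixed alphabet sizes, $\Gamma_b$ is the least $\gamma\ge1$ such that $\mathcal C\subseteq\gamma\,\mathcal C_b$ for every channel. Likewise, $\Gamma_b^\Sigma$ is the least $\gamma\ge1$ such that $S\le\gamma S_b$ for every channel.

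\section{The $(n_1,\ldots,n_K;m)$-MAC}\label{sec:general}
\subsection{Sampling the input; relation to prior work}
Fix an input $p$. User $k$ draws a list $T_k$ of $s$ independent letters from $p_k$ and transmits a uniformly chosen entry $X_k$ of the list. The users do this independently. We call $T=(T_1,\ldots,T_K)$ the \emph{$s$-sample}. The transmitted letters still have law $p$. Given $T$, they are independent and their law lies in $\mathcal G_b$.

Replacing a distribution by an empirical one is a standard device, used for example for approximate Nash equilibria \cite{lipton}. Comparisons of divergence with Hellinger distance up to a logarithmic factor are also classical \cite{birge}, and Lemma~\ref{lem:point} is of this kind. Here we need a multiplicative error bound with the right leading constant and no dependence on $K$. We obtain it by building the sample through $b$ successive doublings.

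Let $B$ be a block of consecutive users, and let $X_{<B}$ be the letters of the users before it. Given $(X_{<B},T_B)$, the lists of the users outside $B$ are independent of $X_B$. Therefore
\begin{equation}\label{eq:cond}
I(X_B;Y|X_{<B},T)\ge I(X_B;Y|X_{<B},T_B).
\end{equation}
We also use that every function $g$ of $X$ satisfies
\begin{equation}\label{eq:var}
\Var\E[g|T]\le\frac1s\Var g.
\end{equation}
To see this, take the Hoeffding decomposition $g=\sum_Ag_A$ \cite{efron}, where $g_A$ depends only on $X_A$ and has mean zero in each of these variables. Then $\E[g_A|T]$ is the average of $g_A$ over the $s^{|A|}$ choices of list entries. Terms belonging to different sets $A$, or to different choices, are orthogonal. So the left side of \eqref{eq:var} equals $\sum_{A\ne\emptyset}s^{-|A|}\E g_A^2$.

To a MAC and an input we associate the quantities
\begin{align*}
h&:=\sum_y\E\Bigl(\sqrt{W(y|X)}-\sqrt{Q(y)}\Bigr)^2,\\
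h^+&:=\sum_y\E\Bigl(\sqrt{W(y|X)}-\sqrt{Q(y)}\Bigr)_+^2,\\
\chi&:=\sum_y\frac{\Var W(y|X)}{Q(y)}.
\end{align*}
The last one is the $\chi^2$-information.

\begin{lem}\label{lem:point}
We have $I(X;Y)\le\chi$ and, for all $t\ge1$,
\[
I(X;Y)\le2h+(\ln t-1)h^++\chi/t.
\]
\end{lem}
\begin{IEEEproof}
With $\varphi(r):=r\ln r-r+1$,
\[
I(X;Y)=\sum_yQ(y)\,\E\,\varphi\bigl(W(y|X)/Q(y)\bigr).
\]
The first claim follows from $\varphi(r)\le(r-1)^2$. For the second, put $z=\sqrt r$. It suffices to show that
\begin{equation}\label{eq:phi}
\varphi(r)\le2(z-1)^2+(\ln t-1)(z-1)_+^2+\frac{(r-1)^2}{t}.
\end{equation}
For $0<z\le1$, the inequality $\ln(1+u)\ge u-u^2/2$ at $u=1/z-1$ gives $\varphi(r)\le2(z-1)^2$. This also holds at $z=0$.

For $z\ge1$, the inequality $\ln z\le(z^2-1)/(2z)$ gives $2(2z-1)\ln z\le(3z-1)(z-1)$, which rearranges to
\[
\varphi(r)\le(z-1)^2(2+\ln r).
\]
Now use $\ln r\le\ln t-1+r/t$ and $r(z-1)^2\le(r-1)^2$.
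\end{IEEEproof}

The next lemma measures what one doubling achieves.

\begin{lem}\label{lem:pair}
If $T$ is the $2$-sample, then
\begin{gather}
h^+\ln2\le I(X;Y|T),\label{eq:pair1}\\
\frac h2\le\sum_y\Var\sqrt{W(y|X)}\le2I(X;Y|T).\label{eq:pair2}
\end{gather}
\end{lem}
\begin{IEEEproof}
Let $G_k(y):=\sqrt{P(y|X_1,\ldots,X_k)}$, so that $G_0(y)=\sqrt{Q(y)}$ and $G_K(y)=\sqrt{W(y|X)}$. Write $\E_k$ and $\Var_k$ for mean and variance over $X_k$ with $X_{<k}$ fixed.

Given $X_{<k}$ and $T_k=(a,a')$, the information between $X_k$ and $Y$ is the Jensen--Shannon divergence between $P(\cdot|X_{<k},a)$ and $P(\cdot|X_{<k},a')$. The letters $a,a'$ are independent with law $p_k$. So the chain rule, \eqref{eq:cond} and \eqref{eq:js} give
\begin{equation}\label{eq:chain}
I(X;Y|T)\ge\ln2\sum_y\sum_{k=1}^K\E\Var_kG_k(y).
\end{equation}
Fix $y$, and put $c=G_0$ and $\mu=\E_kG_k$. Since $\E_kG_k^2=G_{k-1}^2$, we have $\mu\le G_{k-1}$. Distinguishing the cases $\mu\ge c$ and $\mu<c$ shows that $(G_k-c)_+\le|G_k-\mu+(\mu-c)_+|$. Hence
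\[
\E_k(G_k-c)_+^2\le\Var_kG_k+(G_{k-1}-c)_+^2.
\]
Take expectations and sum over $k$ and $y$. This bounds $h^+$ by the double sum in \eqref{eq:chain}, which proves \eqref{eq:pair1}.

For any $F\ge0$,
\[
\E\bigl(\sqrt F-\sqrt{\E F}\bigr)^2=2\sqrt{\E F}\bigl(\sqrt{\E F}-\E\sqrt F\bigr).
\]
This quantity lies between $\Var\sqrt F$ and $2\Var\sqrt F$, which gives the left inequality in \eqref{eq:pair2}. It is also at most $\Ent F$, because $\varphi(r)\ge(\sqrt r-1)^2$. Applying $\Ent F\ge\Var\sqrt F$ conditionally on $T$, and then \eqref{eq:var} with $s=2$, we get
\begin{align*}
I(X;Y|T)&\ge\sum_y\E\Var\bigl(\sqrt{W(y|X)}\,\big|\,T\bigr)\\
&\ge\frac12\sum_y\Var\sqrt{W(y|X)}.
\end{align*}
\end{IEEEproof}

\begin{prop}\label{prop:sample}
Let $T$ be the $s$-sample, $s=2^b$. For every MAC, every input and every $t\ge e$,
\begin{align}
I(X;Y)&\le\kappa_t\,I(X;Y|T)+\frac{\chi}{st},\label{eq:sample1}\\
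I(X;Y)&\le I(X;Y|T)+\frac\chi s,\label{eq:sample2}
\end{align}
where $\kappa_t:=1+(\ln t-1+8\ln2)/\ln s$.
\end{prop}
\begin{IEEEproof}
For $j=1,2,4,\ldots,s$, let $W_j$ be the MAC whose input letters are lists of length $j$ and which feeds a uniformly chosen entry of each list into $W$. Give user $k$ the distribution $p_k^{\otimes j}$. The output distribution is then $Q$ for every $j$. Let $I_j,h_j,h_j^+,\chi_j$ be the mutual information and the three quantities above for $W_j$. By the Markov chain $T-X-Y$,
\[
\Delta:=I(X;Y|T)=I_1-I_s.
\]
The $2$-sample for $W_j$ consists of two lists of length $j$ per user, and the channel from it to $Y$ is $W_{2j}$. So Lemma~\ref{lem:pair}, applied to $W_j$, gives
\begin{equation}\label{eq:double}
I_j-I_{2j}\ge\max\{h_j^+\ln2,\ h_j/4\}.
\end{equation}
Moreover, the random variable $W_{2j}(y|\cdot)$ is the conditional expectation of $W_j(y|\cdot)$ given this $2$-sample. The functions $(\sqrt u-c)^2$ and $(\sqrt u-c)_+^2$ are convex in $u$ for $c\ge0$. By Jensen's inequality, $h_{2j}\le h_j$ and $h_{2j}^+\le h_j^+$. Summing \eqref{eq:double} over the $b$ doublings therefore yields
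\[
h_s^+\le\frac{\Delta}{\ln s},\qquad h_s\le\frac{4\Delta}{b}=\frac{4\Delta\ln2}{\ln s}.
\]
Also $\chi_s\le\chi/s$ by \eqref{eq:var}. Insert these three bounds into Lemma~\ref{lem:point} for $W_s$, and use $I(X;Y)=\Delta+I_s$.
\end{IEEEproof}

\subsection{Reduction to $\chi^2$-information}
For $A\ge0$, define
\begin{equation}\label{eq:gamma}
\gamma_b(A):=\min\Bigl\{\frac{\log_2(es+A\ln s)+8}{b},\ 1+\frac As\Bigr\}.
\end{equation}

\begin{lem}\label{lem:reduce}
Let the users be divided into consecutive blocks $B_1,\ldots,B_J$, on each of which $w$ is constant. Suppose that $\chi\le A_jS_1$ holds for every input of every MAC that has the input alphabets of $B_j$ and $m$ outputs. Then
\[
\Psi^*\le\gamma_b(A_1+\cdots+A_J)\,\Psi_b.
\]
\end{lem}
\begin{IEEEproof}
Fix $p$, and let $v_j$ be the weight on $B_j$. Then
\[
\Psi(p)=\sum_jv_j\,I(X_{B_j};Y|X_{<B_j}).
\]
Given $T$, the input lies in $\mathcal G_b$. Together with \eqref{eq:cond}, this shows that
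\begin{equation}\label{eq:gridlower}
\sum_jv_j\,I(X_{B_j};Y|X_{<B_j},T_{B_j})\le\Psi_b.
\end{equation}
Fix the letters before $B_j$ and average $W$ over the letters after $B_j$. The result is a MAC $V$ for the users in $B_j$. It is a mixture of channels in which all other users hold fixed letters, and mutual information is convex in the channel. Hence $v_jS_1(V)\le\Psi_1\le\Psi_b$, and so $v_j\chi(V)\le A_j\Psi_b$.

Apply \eqref{eq:sample1} to each such $V$, average over the earlier letters, and sum with weights $v_j$. With $A=\sum_jA_j$, inequality \eqref{eq:gridlower} gives
\[
\Psi(p)\le\Bigl(\kappa_t+\frac A{st}\Bigr)\Psi_b.
\]
For $t=e+(A\ln s)/s$ we have $A/(st)\le1/\ln s$, so the factor is at most $(\log_2(st)+8)/b$. This is the first entry in \eqref{eq:gamma}. The second follows in the same way from \eqref{eq:sample2}.
\end{IEEEproof}

\section{The capacity region}\label{sec:region}
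For arbitrary weights, we let each user form a block. Only a single-user estimate is then needed.

\begin{lem}\label{lem:single}
For a single-user channel with $n$ inputs and $m$ outputs, and for every input distribution,
\[
\chi\le\frac4{\ln2}\bigl(\min\{n,m\}-1\bigr)S_1.
\]
\end{lem}
\begin{IEEEproof}
If $F$ has mean $f>0$ and takes values in $[\ell,u]\subseteq\mathbb R_+$, then $\Var F\le(u-f)(f-\ell)$. Hence
\[
\frac{\Var F}f\le u+\ell-f-\frac{u\ell}f\le\bigl(\sqrt u-\sqrt\ell\bigr)^2.
\]
Thus $\chi\le\sum_y\beta_y^2$, where $\beta_y$ is the difference between the largest and the smallest value of $\sqrt{W(y|\cdot)}$.

By \eqref{eq:js}, any two letters $a,a'$ satisfy
\[
\sum_y\Bigl(\sqrt{W(y|a)}-\sqrt{W(y|a')}\Bigr)^2\le L:=\frac{2S_1}{\ln2}.
\]
So $\sum_y\beta_y^2\le mL\le2(m-1)L$. For a fixed letter $a_0$ we also have
\[
\beta_y^2\le2\sum_{a\ne a_0}\Bigl(\sqrt{W(y|a)}-\sqrt{W(y|a_0)}\Bigr)^2,
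\]
which gives $\sum_y\beta_y^2\le2(n-1)L$.
\end{IEEEproof}

For the converse we use the \emph{priority MAC} with parameter $\varepsilon\in(0,1)$. Put $d_k:=\min\{n_k,m\}-1$, so that $d=\sum_kd_k$. User $k$ has $d_k$ \emph{active} letters $1,\ldots,d_k$, and its other letters are \emph{idle}. The outputs are $0,\ldots,m-1$. If all users are idle, the output is $0$. Otherwise, let $k$ be the first active user and $a$ its letter. The output is then $a$ with probability $\varepsilon^k$, and $0$ otherwise.

Thus an active user makes all later users invisible. For two users and binary alphabets, this is the defining property of the 3-parameter channel in \cite{buehler}.

\begin{prop}\label{prop:priority}
For the priority MAC with weights $w_k=\varepsilon^{-k}$,
\[
\liminf_{\varepsilon\to0}\Psi^*\ge\ln d-1,\qquad\limsup_{\varepsilon\to0}\Psi_b\le\ln s.
\]
\end{prop}
\begin{IEEEproof}
Fix $p$, and let $\pi_k$ be the probability that users $1,\ldots,k-1$ are all idle. If one of them is active, $X_k$ has no effect on $Y$. If all are idle, let $V$ be the channel from $X_k$ to $Y$.

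We have $V(0|X_k)=1-O(\varepsilon^k)$, so $\Ent V(0|X_k)=O(\varepsilon^{2k})$. For $y\ge1$, the variable $\varepsilon^{-k}V(y|X_k)$ tends to the indicator that $X_k$ is the active letter $y$. Since $\Ent$ is continuous and homogeneous of degree one,
\begin{equation}\label{eq:limit}
\varepsilon^{-k}I(X_k;Y|X_{<k})\to\pi_k\sum_{a=1}^{d_k}p_k(a)\ln\frac1{p_k(a)}.
\end{equation}
Let $\Phi(p)$ be the sum of these limits over $k$.

The numbers $\pi_kp_k(a)$ are probabilities of disjoint events. On $\mathcal G_b$, every nonzero $p_k(a)$ is at least $1/s$, so $\Phi\le\ln s$ there. As $\mathcal G_b$ is finite, the second claim follows.

For the first claim, put $N_k:=d_k+\cdots+d_K$, and give each active letter of user $k$ probability $1/N_k$. Then $\pi_k=N_k/d$, and
\[
\Phi(p)=\frac1d\sum_kd_k\ln N_k\ge\frac{\ln d!}{d}\ge\ln d-1.
\]
\end{IEEEproof}

Lemmas~\ref{lem:reduce} and~\ref{lem:single} give $\Gamma_b\le\gamma_b(A)$ with $A=4d/\ln2$. Here $A\le6d$ and $es+A\ln s\le4(s+bd)$. Together with Proposition~\ref{prop:priority}, this proves our first main result.

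\begin{thm}\label{thm:region}
For all $K\ge1$, all alphabet sizes $n_1,\ldots,n_K,m\ge2$ and all integers $b\ge1$,
\begin{align*}
\Gamma_b&\ge\max\Bigl\{1,\ \frac{\log_2d-\log_2e}{b}\Bigr\},\\
\Gamma_b&\le\min\Bigl\{\frac{\log_2(2^b+bd)+10}{b},\ 1+\frac{6d}{2^b}\Bigr\}.
\end{align*}
In particular, $\Gamma_b$ differs from $\max\{1,(\log_2d)/b\}$ by at most $(10+\log_2(1+b))/b$.
\end{thm}

The number $d$ is the dimension of the input space of a largest elementary sub-MAC in the sense of Watanabe and Kamoi \cite{watanabe}. Their reduction to such sub-MACs concerns the sum capacity, and our proof does not use it.

The lower bound does not depend on the grid being equally spaced. On any finite set of inputs whose nonzero probabilities are at least $\theta$, we have $\Phi\le\ln(1/\theta)$. Hence no finite list of single-user distributions, chosen independently of $K$, guarantees a positive fraction of the capacity region for all $K$. This holds even for binary inputs and binary output.

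A loss beyond the single-user one is already visible for the $(2,2;2)$-MAC. Take the weights $(\varepsilon^{-1},2\varepsilon^{-2})$, and let $\alpha_k$ be the probability that user $k$ is active. By \eqref{eq:limit}, $\Psi$ tends to
\[
-\alpha_1\ln\alpha_1-2(1-\alpha_1)\alpha_2\ln\alpha_2.
\]
The maximum of this function is $2/e+e^{-1-2/e}$, while its maximum over $\mathcal G_1$ is $\ln2$. So $\Gamma_1>1.31$ for two users, compared with $2/(e\ln2)\approx1.06$ for one.

\section{The sum capacity}\label{sec:sum}
For equal weights, all users may form a single block. We show that the $\chi^2$-information is then bounded independently of $K$. The reason is that fixing the letters of some users leaves an admissible input, so that $S_1$ controls all conditional variances of $\sqrt{W(y|X)}$. The fourth-moment estimate below is a case of the martingale John--Nirenberg inequality \cite{garsia}; we include its proof.

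\begin{prop}\label{prop:bmo}
For every MAC with $m$ outputs and every input, $\chi\le146\,m\,S_1$.
\end{prop}
\begin{IEEEproof}
Fix $y$, and put $g=\sqrt{W(y|X)}$, $\mu=\E g$ and $\sigma^2=\Var g$. Consider the martingale
\[
M_k:=\E[g|X_1,\ldots,X_k]-\mu,\qquad\delta_k:=M_k-M_{k-1}.
\]
We need two bounds. First, by \eqref{eq:js}, changing the letter of one user changes $g$ by at most $\sqrt{2S_1/\ln2}$. As the users are independent,
\begin{equation}\label{eq:jump}
\delta_k^2\le3S_1.
\end{equation}
Second, \eqref{eq:pair2} shows that $\Var g\le2S_1$ under \emph{every} input. Apply this to the input in which the first $j$ users hold fixed letters. For $0\le j\le K$, we get
\begin{equation}\label{eq:tail}
\E\Bigl[\sum_{k>j}\delta_k^2\,\Big|\,X_1,\ldots,X_j\Bigr]\le2S_1.
\end{equation}

Expand $M_k^4=(M_{k-1}+\delta_k)^4$. The term linear in $\delta_k$ has mean zero, and $4|M_{k-1}\delta_k^3|\le2M_{k-1}^2\delta_k^2+2\delta_k^4$. Summing over $k$ gives
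\[
\E M_K^4\le8\,\E\sum_kM_{k-1}^2\delta_k^2+3\,\E\sum_k\delta_k^4.
\]
By \eqref{eq:jump}, the second term is at most $9S_1\sigma^2$. For the first, let $Z_k:=\max_{j\le k}M_j^2$, so that $Z_0=0$. Then
\begin{align*}
\E\sum_kM_{k-1}^2\delta_k^2
&\le\E\sum_{j\ge1}(Z_j-Z_{j-1})\sum_{k>j}\delta_k^2\\
&\le2S_1\,\E Z_K\le8S_1\sigma^2,
\end{align*}
by \eqref{eq:tail} and Doob's inequality $\E Z_K\le4\E M_K^2$. Thus $\E M_K^4\le73S_1\sigma^2$.

Finally, $W(y|X)=(\mu+M_K)^2$ and $Q(y)=\mu^2+\sigma^2$. Using $\sigma^2\le2S_1$, we obtain
\begin{align*}
\Var W(y|X)&\le\E(2\mu M_K+M_K^2)^2\\
&\le8\mu^2\sigma^2+2\,\E M_K^4\\
&\le16S_1\mu^2+146S_1\sigma^2\le146S_1Q(y).
\end{align*}
Divide by $Q(y)$ and sum over $y$.
\end{IEEEproof}

The converse uses a channel with random capture in place of priority.

\begin{prop}\label{prop:capture}
For all alphabet sizes with $D\ge3$, there is a MAC with
\[
S\ge\ln D-1-\ln(1+\ln D),\qquad S_b\le\ln s.
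\]
\end{prop}
\begin{IEEEproof}
Choose integers $0\le q_k\le n_k-1$ with sum $D$, and put $\lambda:=\ln D>1$.

Suppose first that $q_k\ge D/\lambda$ for some $k$. Let the output depend on user $k$ only, and let $q_k$ of its letters be received without error. Then $S\ge\ln q_k\ge\ln D-\ln\ln D$. On the grid, $I(X;Y)\le H(X_k)\le\ln s$.

Now suppose that $q_k<D/\lambda$ for all $k$. Declare $q_k$ letters of user $k$ active and the others idle. Give the $D$ active letters the distinct labels $1,\ldots,D$. Let $Y$ be uniform on the set consisting of $0$ and the labels of the active letters that were sent, and let $N$ be the size of this set. If user $k$ is active with probability $\alpha_k$, then
\begin{equation}\label{eq:inverse}
\E\frac1N=\int_0^1\E(1-u)^{N-1}du=\int_0^1\prod_k(1-\alpha_ku)\,du.
\end{equation}

To bound $S$, give every active letter probability $\lambda/D$. Then $\sum_k\alpha_k=\lambda$, and \eqref{eq:inverse} yields $Q(0)=\E[1/N]\le1/\lambda$. Let $N_{-k}$ be the number of active users other than $k$, so that $N\le2+N_{-k}$. Every label $y$ of user $k$ has
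\[
Q(y)=\frac\lambda D\,\E\frac1{2+N_{-k}}\le\frac\lambda D\,\E\frac1N\le\frac1D.
\]
Hence $H(Y)\ge(1-1/\lambda)\ln D=\ln D-1$. Also $H(Y|X)=\E\ln N\le\ln(1+\lambda)$. This gives the bound on $S$.

To bound $S_b$, take any grid input and put $\nu:=1+\sum_k\alpha_k$. Let $Q'(0)=1/\nu$, and for a label $y$ let $Q'(y)$ be the probability of the corresponding letter divided by $\nu$. Then $Q'$ is a distribution. The mutual information is at most the average divergence of $W(\cdot|X)$ from $Q'$, and every letter that is sent has probability at least $1/s$. So
\begin{align*}
I(X;Y)&\le\E\ln\frac\nu N+\Bigl(1-\E\frac1N\Bigr)\ln s\\
&\le\ln s+(\nu-\ln s)\,\E\frac1N-1.
\end{align*}
Each $s\alpha_k$ is a nonnegative integer, so $1-\alpha_ku\le(1-u/s)^{s\alpha_k}$. By \eqref{eq:inverse},
\[
\E\frac1N\le\int_0^1\Bigl(1-\frac us\Bigr)^{s(\nu-1)}du\le\frac1{\nu-1+1/s}.
\]
Since $\ln s\ge1-1/s$, it follows that $I(X;Y)\le\ln s$.
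\end{IEEEproof}

Suppose that $w$ takes $J$ distinct values. Lemma~\ref{lem:reduce} and Proposition~\ref{prop:bmo} give $\Psi^*\le\gamma_b(A)\Psi_b$ with $A=146mJ\le292J(m-1)$. For this $A$,
\[
es+A\ln s\le256\bigl(s+bJ(m-1)\bigr).
\]
The case $J=1$ bounds $\Gamma_b^\Sigma$ when $D=m-1$. Otherwise $D=d$, and Theorem~\ref{thm:region} applies. The lower bound below is Proposition~\ref{prop:capture} for $D\ge3$, and is trivial for $D\le2$. We arrive at our second main result.

\begin{thm}\label{thm:sum}
For all $K\ge1$, all alphabet sizes $n_1,\ldots,n_K,m\ge2$ and all integers $b\ge1$,
\begin{align*}
\Gamma_b^\Sigma&\ge\max\Bigl\{1,\ \frac{\log_2D-\log_2(1+\ln D)-\log_2e}{b}\Bigr\},\\
\Gamma_b^\Sigma&\le\min\Bigl\{\frac{\log_2(2^b+bD)+16}{b},\ 1+\frac{300D}{2^b}\Bigr\}.
\end{align*}
More generally, if $w$ takes at most $J$ distinct values, then $\Psi^*\le\gamma\Psi_b$, where $\gamma$ is the upper bound above with $D$ replaced by $J(m-1)$.
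\end{thm}

For a binary output, $D=1$. Thus, for any number of users with any finite input alphabets, some input in which each user holds a letter fixed or uses two equiprobable letters achieves at least $1/18$ of the sum capacity. The last statement of the theorem explains why the capacity region behaves differently. When the output alphabet is bounded, an unbounded loss requires an unbounded number of distinct weights.

Both theorems give guarantees for exhaustive search. With $n:=\prod_kn_k$, the grid $\mathcal G_b$ has at most $n^s$ points. So $n^2$ evaluations of \eqref{eq:psi} determine the maximum weighted sum-rate within the factor $\log_2(d+2)+10$. For $0<\eta<1$, the sum capacity is determined within the factor $1+\eta$ by $n^{O(m/\eta)}$ evaluations.

\section{Conclusions}\label{sec:conclusions}
We have bounded from both sides the worst-case loss caused by restricting the input probabilities of a discrete MAC to multiples of $2^{-b}$. For the capacity region, the loss factor is asymptotically $\max\{1,(\log_2d)/b\}$, where $d$ caps the dimension of each user separately at $m-1$. For the sum capacity, it is asymptotically $\max\{1,(\log_2D)/b\}$, where $D$ applies this cap once to all users together. With binary inputs and binary output, optimizing the input distributions can therefore gain a factor of order $\log K$ over equiprobable signaling on the capacity region, but only a bounded factor on the sum capacity.

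Several finer questions remain open. Our upper and lower bounds differ by a term $O(\log(2b)/b)$, and for the sum capacity by a further term $O(\log\log(4D)/b)$. We have not determined the exact value of $\Gamma_1$, even for the $(2,2;2)$-MAC. The results also make no statement about the number of stationary points considered in \cite{buehler}.

\end{document}
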